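# Non-Stationary Online Resource Allocation: One Sample Matches Full Information in a Smaller Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online allocation of $m$ resources to $T$ independent queries whose distributions are unknown, change arbitrarily over time, and are each sampled once in advance. Existing guarantees for this problem either describe the worst case or require regular distributions. We prove a comparison in the style of Bulow and Klemperer that holds for every instance with bounded rewards and consumption. Up to an error term, a single-sample policy earns at least seven times what the optimal fully informed online policy earns in a market with one seventh of the demand and one seventh of the capacity. For fixed $m$ and capacities proportional to $T$, the error term is $O(\log^2T)$.

The result needs no finite type space, density, non-degeneracy, minimum arrival probability or bound on variation. The factor seven can be replaced by any constant above 6, and by no constant below 2. As an application, one policy attains regret rates ranging from $O(\log^2T)$ to $O(\sqrt{T\log T})$ under arbitrary non-stationarity, without knowing which rate applies.

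## 1. Introduction

A seller with limited resources must answer each query before seeing the next one. When demand is non-stationary, the queries seen so far say little about those still to come, and the only evidence about the rest of the season may be the record of the previous season. This is the single-sample model.

Feng, Jiang and Wang (2026) showed that such a record can support polylogarithmic regret. They assume finitely many query types, reward densities that are fixed in time and bounded above and below, and a minimum arrival probability for every type in every period. Xu et al. (2026) obtained $O(\log^2T)$ regret with changing reward densities, provided that these vary smoothly and the instance is non-degenerate. Without regularity, the known guarantees are of order $\sqrt T$ or larger, however easy the instance is.

These results do not separate the cost of having little data from the cost of deciding online. The latter is present even when all distributions are known, and it ranges from a constant to order $\sqrt T$ depending on the instance. We ask about the former.

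> *On an arbitrary instance, how much is lost by having one sample per period in place of the distributions themselves?*

### 1.1 Our Main Results and Contributions

**A Guarantee for Every Instance.** Split the firm into seven branches. Give each branch one seventh of the capacity, and send each query to a random branch. Tell every branch all the distributions and let it act optimally. The undivided firm can do essentially as well from one sample.

> **Main Result** (Theorem 1). *Let $V^{\rm on}_7$ be the total expected reward of the seven informed branches, and let $C_{\min}$ be the smallest capacity. There is a single-sample policy that, on every instance, earns in expectation at least*
> $$\Big(1-\frac{\Delta}{C_{\min}}\Big)V^{\rm on}_7-\Delta,\qquad \Delta=O\big(m^5\log^2(2mT)\big).$$

Let $\mathcal R_7$ be the regret of one informed branch against its fluid relaxation. For fixed $m$ and $C_{\min}=\Omega(T)$, our policy has regret at most $7\mathcal R_7+O(\log^2T)$. Thus any known-distribution bound on fluid regret that applies to a branch becomes a single-sample bound, with a constant-factor loss and this additive term.

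Some reduction in market size is necessary. With a factor below 2 in place of 7, every single-sample policy falls short by $\Omega(\sqrt T)$ on some instance (Theorem 2).

Theorem 3 derives explicit rates. In particular, it gives the $O(\log^2T)$ regret of Xu et al. (2026) using only their lower bound on reward densities. Smoothness in time, common supports, density upper bounds and non-degeneracy are all removed.

**A Simulation-Based Algorithm Design.** A dynamic program solved on the sample is overfitted to it, so its value on real demand is hard to control. We never run it on real demand. We run it in simulated markets whose law is *exactly* the one for which it was solved, and we manufacture the randomness of those markets from the errors in a held-out half of the sample. Real decisions then reproduce the total reward and consumption of the simulations, up to a polylogarithmic error.

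**Table 1.** Single-sample regret for fixed $m$ and $C_{\min}=\Omega(T)$.

| | setting | regret |
|---|---|---|
| Balseiro et al. (2023) | one resource | $\tilde O(\sqrt T)$ |
| Ghuge et al. (2025) | arbitrary distributions | $\tilde O(T^{5/6})$ |
| Faw et al. (2026) | arbitrary distributions | $O(\sqrt{T\log T})$ |
| Feng et al. (2026) | finite types, fixed densities, minimum arrival probability | $O(\log^3T)$ |
| Xu et al. (2026) | smoothly varying densities, non-degeneracy | $O(\log^2T)$ |
| This paper | arbitrary bounded distributions | $7\mathcal R_7+O(\log^2T)$ |

The result has three limitations.

- It does not imply the type-only theorem of Feng et al., which learns rewards online and competes with the hindsight optimum even on degenerate instances, where $\mathcal R_7$ can have order $\sqrt T$.
- Faw et al. allow unbounded rewards and have logarithmic dependence on $m$, whereas ours is polynomial.
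- The theorem concerns information. We make no claim about running time.

### 1.2 Other Related Literature

**Market Size as a Substitute for Information.** Bulow and Klemperer (1996) showed that one extra bidder compensates an auctioneer for not knowing the value distribution. Brustle et al. (2022) study how many extra arrivals compensate for a simpler selling mechanism. Rubinstein et al. (2020) showed that one sample attains the optimal worst-case ratio in the single-item prophet inequality. Faw et al. (2026) nearly attain the optimal worst-case ratio for multiple resources, by a reduction to random-order algorithms. Our comparison is made separately on each instance.

**Regret with Known Distributions.** For stationary demand, Jiang et al. (2025), Besbes et al. (2024), Chen and Wang (2025) and Zhang (2026) show how the regret depends on degeneracy and on the reward mass near the acceptance thresholds. Section 6 uses the quantile formulation of Jiang et al. and Feng et al.

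**Borrowed Techniques.** Our use of two sample halves is cross-fitting (Chernozhukov et al. 2018). Splitting a Gaussian into independent parts underlies data fission (Leiner et al. 2025). The linear feedback in Lemma 4 and Theorem 3 adapts the self-adjusting controls of Jasin (2014). We also use the Gaussian coupling of Zaitsev (1987), the online vector balancing of Alweiss et al. (2021), and rounding by repeated halving as in Lovász et al. (1986).

## 2. Preliminaries

There are $m$ resources with capacities $C=(C_1,\dots,C_m)$, and $C_{\min}=\min_iC_i>0$. Query $e_t$ is a finite menu of options $(r,a)\in[0,1]\times[0,1]^m$, each consisting of a reward and a consumption vector. Every menu contains the zero option. The queries $e_t\sim G_t$, $t\in[T]$, are independent, and the $G_t$ are arbitrary.

On seeing $e_t$, a policy irrevocably selects one option. Total consumption must never exceed $C$. The accept/reject model has menus $\{0,(r_t,a_t)\}$.

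**Informed versus Single-Sample Policies.** An *informed* policy knows $G_1,\dots,G_T$. A *single-sample* policy knows only $T$, $C$ and an independent copy $(\hat e_1,\dots,\hat e_T)$ of the query sequence. These are the reward-observed samples of Feng et al. Their type-only samples suffice if the reward law of each type is known, since the missing rewards can then be simulated.

**Benchmarks.** Let $V^\pi$ be the expected reward of policy $\pi$, and let $V^{\rm off}$ be the expected hindsight optimum. The fluid value $V^{\rm fl}$ is the largest expected reward of rules $x_t(e)\in\operatorname{conv}(e)$ that respect $C$ in expectation. Then
$$\operatorname{Regret}(\pi):=V^{\rm off}-V^\pi\le V^{\rm fl}-V^\pi .$$

For real $L\ge1$, the *$L$-thinned market* has capacity $C/L$. It keeps each query independently with probability $1/L$ and otherwise replaces it by $\{0\}$. Let $V^{\rm on}_L$ be $L$ times the optimal expected reward of an informed policy in this market. The market has fluid value $V^{\rm fl}/L$, so its optimal informed fluid regret is
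$$\mathcal R_L=(V^{\rm fl}-V^{\rm on}_L)/L .$$

**Conventions.** Put $d=m+1$ and $\ell=\log(3dT)$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $L$. "With high probability" means with probability $1-O(1/T)$. We write $|\cdot|$ for the Euclidean norm. Ties and choices of couplings are resolved by fixed measurable rules. Appendix A states the three probabilistic facts that we use.

## 3. Simulation-Based Policy Framework

In Sections 3.1–3.3 and Proposition 1, all rewards, consumptions and capacities are divided by $\sqrt d$. All options then lie in a cube of diameter 1 that contains the origin.

Fix $L>6$. Choose $\varepsilon\in(0,0.01]$ so small that, with
$$p=2/L,\qquad \lambda=1-5\varepsilon,\qquad v=\lambda^2(1/p-1),$$
we have $\kappa:=v-2(1+\varepsilon)>0$. For $L=7$, the choice $\varepsilon=0.01$ works.

### 3.1 Simulated Markets and Static Rules

Assign each period independently and uniformly to one of two sets $A_1,A_2$. For $g\in\{1,2\}$, *simulated market $g$* has capacity $C/L$. In each period $t\in A_g$, the known query $\hat e_t$ appears if an independent Bernoulli($p$) coin $\xi_t$ equals 1.

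Let $\sigma_g$ be an optimal policy for this finite, fully specified market. The *outcome* of a run that selects options $o_t$ is
$$Y=\frac1p\sum_{t\in A_g}\xi_to_t\in\mathbb R^d .$$
Its consumption is at most $C/2$. Let $\bar Y_g$ be the mean outcome of $\sigma_g$ over the coins.

**Lemma 1.** *We have $\bar Y_g\in\sum_{t\in A_g}\operatorname{conv}(\hat e_t)$. The expected reward coordinate of $\bar Y_g$ is at least $V^{\rm on}_L/2$.*

To apply a plan made for sampled queries to new queries, we use a small family of rules. Let $\phi_w(e)$ be the Euclidean projection of $w\in\mathbb R^d$ onto $\operatorname{conv}(e)$. Let $W$ be a $(1/T)$-net of the ball of radius $T$, with $\log|W|=O(d\ell)$.

**Lemma 2.** *For any collection of at most $T$ menus $e_t$ and any $y\in\sum_t\operatorname{conv}(e_t)$, some $w\in W$ satisfies $|\sum_t\phi_w(e_t)-y|\le2$.*

Using only the samples in $A_g$, choose $w_g\in W$ such that the vectors $\hat y_t=\phi_{w_g}(\hat e_t)$, $t\in A_g$, satisfy
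$$\Big|\sum_{t\in A_g}\hat y_t-\bar Y_g\Big|\le2. \tag{1}$$
The *base rule* in each period is the rule fitted on the other half:
$$x^0_t(e)=\phi_{w_g}(e)\qquad\text{for }t\notin A_g .$$
Its *forecast error* is $z_t=x^0_t(e_t)-x^0_t(\hat e_t)$.

### 3.2 Turning Forecast Errors into Simulated Arrivals

Fix $g$. We generate two coin sequences, $\xi^+$ and $\xi^-$, for market $g$. Each must have exactly the right law, and their average fluctuation must reproduce $\sum_{t\notin A_g}z_t$.

Cut $[T]$ into consecutive intervals $E_1,\dots,E_K$, called *epochs*, and write
$$\Sigma_k=\sum_{t\in E_k\cap A_g}\hat y_t\hat y_t^\top,\qquad S_k=\frac{2v}{\kappa}I+\sum_{j\ge k}\Sigma_j .$$
The matrix $S_k$ depends only on where $E_k$ begins. Take each epoch as long as possible subject to $v\Sigma_k\preceq\kappa S_k$. The epochs depend only on $A_g$ and its samples, and they may differ between the two markets.

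With $\rho=O(d\ell)$ as in Lemma 7 (Appendix B), put
$$N_k=\sum_{t\in E_k\setminus A_g}z_t,\qquad \Omega_k=\sum_{t\in E_k\setminus A_g}z_tz_t^\top,$$
$$\bar\Omega_k=2(1+\varepsilon)\Sigma_k+\rho I,\qquad B_k=\kappa S_k+(k-1)\rho I .$$

The coins of an epoch are needed before its forecast errors are observed. We therefore draw them from a Gaussian reservoir, which the errors later refill.

> **Subroutine 1 (Reservoir).** Draw $Z\sim\mathcal N(0,B_1)$ and set $Z_1^\pm=\pm Z$. For $k=1,\dots,K$:
>
> 1. Before epoch $k$, for each sign, draw $H^\pm_k$ from the conditional law of $H$ given $H+H'=Z^\pm_k$. Here $H\sim\mathcal N(0,v\Sigma_k)$ and $H'\sim\mathcal N(0,B_k-v\Sigma_k)$ are independent.
> 2. Fact 2 couples $\lambda\sum_{t\in E_k\cap A_g}(\xi_t/p-1)\hat y_t$, for independent Bernoulli($p$) coins, with $\mathcal N(0,v\Sigma_k)$. Draw the coins $\xi^\pm_t$ of the epoch from their conditional law given that the Gaussian equals $H_k^\pm$.
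> 3. After the epoch, check whether $\Omega_k\preceq\bar\Omega_k$. If so, use Fact 2 to couple the randomly signed sum $\sum_{t\in E_k\setminus A_g}\pm z_t$ with $\mathcal N(0,\Omega_k)$. Draw the Gaussian $\tilde N_k$ given that the sum equals $N_k$, and independently draw $U_k\sim\mathcal N(0,\bar\Omega_k-\Omega_k)$. Otherwise set $\tilde N_k=0$ and draw $U_k\sim\mathcal N(0,\bar\Omega_k)$.
> 4. Set $Z^\pm_{k+1}=Z^\pm_k-H^\pm_k+\tilde N_k\pm U_k$.

**Lemma 3.** *We have $K=O(d\ell)$, and the following hold.*

*(i) For each sign, given $A_g$ and $(\hat e_t)_{t\in A_g}$, the coins $(\xi^\pm_t)_{t\in A_g}$ are independent Bernoulli($p$).*

*(ii) With high probability,*
$$\Big|\frac\lambda2\sum_\pm\sum_{t\in A_g}\Big(\frac{\xi^\pm_t}{p}-1\Big)\hat y_t-\sum_{t\notin A_g}z_t\Big|=O(d^4\ell^2).$$

This step explains the constant 6. The forecast errors have covariance at most about $2\Sigma_k$, while the coins can carry covariance $(L/2-1)\Sigma_k$.

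### 3.3 Steering Real Decisions

The simulated policies depart from the static rules, and these departures must be reproduced with real queries. The basic tool is an online reweighting lemma.

**Lemma 4.** *Let $f_t,\hat f_t$, for $t\le n\le T$, be independent random vectors in the unit ball of $\mathbb R^d$, with $f_t$ and $\hat f_t$ equal in law. Let $\Gamma\ge d^2\ell$. There is a deterministic rule that sees all $\hat f_t$ in advance, sees $f_t$ at step $t$, and then outputs $\omega_t\in[1-\varepsilon,1+\varepsilon]$, such that with probability $1-O(e^{-\Gamma})$,*
$$\Big|\sum_t\omega_tf_t-\sum_t\hat f_t\Big|=O(d\Gamma).$$

> **Subroutine 2 (Steer).** The input is a set of periods $J$, a share $\alpha\in[0,1]$ and a target $u\in\mathbb R^d$.
>
> 1. Choose $w\in W$ to minimize $|\alpha\sum_{t\in J}\hat f_t-u|$, where $\hat f_t=\phi_w(\hat e_t)-x^0_t(\hat e_t)$.
> 2. In period $t\in J$, put $f_t=\phi_w(e_t)-x_t^0(e_t)$ and output the correction $\alpha\omega_tf_t$. The weights come from Lemma 4, with $\Gamma$ a large constant multiple of $d^2\ell$.

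The room available for steering in direction $\theta$ is
$$h_J(\theta)=\sum_{t\in J}\max_{o\in\hat e_t}\theta\cdot\big(o-x^0_t(\hat e_t)\big).$$

**Lemma 5.** *With high probability, the following holds for every $J$ that equals $[T]$ or is the intersection of an interval with $A_1$ or $A_2$, and for all $\alpha\in[0,1]$, $\beta\ge0$ and $u$. If $\theta\cdot u\le\alpha h_J(\theta)+\beta$ for all unit vectors $\theta$, then the corrections of* Steer$(J,\alpha,u)$ *sum to within $\beta+O(d^3\ell)$ of $u$.*

Every term of $h_J(\theta)$ is nonnegative. Sums of such terms can be estimated within a factor $1+\varepsilon$ and an additive $O(d\ell)$, whatever the distributions are. This is why no regularity assumption is needed.

### 3.4 Rounding

The following lemma is stated in the original units.

**Lemma 6.** *Suppose an online procedure outputs points $x_t\in\operatorname{conv}(e_t)$ with expected total reward $V$. Suppose that, with high probability, their total consumption exceeds no capacity by more than $b$. Then a feasible policy with the same information earns at least $(1-b'/C_{\min})V-b'$ in expectation, where $b'=b+O(\sqrt d\,\ell^2)$.*

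## 4. Matching a Thinned Market with a Single Sample

**Algorithm Design.** The policy follows the base rule and adds two corrections. One accounts for exchanging the two static rules between the halves. The other reproduces the adaptive decisions of the simulations.

> **Algorithm 1.**
>
> 1. Draw $A_1,A_2$. For each $g$, compute $\sigma_g$, $w_g$ and the epochs.
> 2. Start Steer$([T],\varepsilon,u_0)$ with $u_0=\sum_{t=1}^T\big(\hat y_t-x^0_t(\hat e_t)\big)$.
> 3. For each $g$, before each of its epochs $E_k$, obtain the coins $\xi_t^\pm$ from Subroutine 1. Advance two runs of $\sigma_g$ through the epoch on these coins, and let $o^\pm_t$ be the selected options. Start Steer$(E_k\setminus A_g,\ \lambda(1+\varepsilon),\ u_{g,k})$ with
> $$u_{g,k}=\frac\lambda2\sum_\pm\sum_{t\in E_k\cap A_g}\frac{\xi_t^\pm}{p}\,(o^\pm_t-\hat y_t).$$
> 4. In period $t$, let $x_t$ be $x^0_t(e_t)$ plus the two corrections for that period. Select an option by Lemma 6.

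Each correction moves from $x^0_t(e_t)$ toward a point of $\operatorname{conv}(e_t)$. The two weights sum to at most $\varepsilon(1+\varepsilon)+\lambda(1+\varepsilon)^2\le1$. Hence $x_t\in\operatorname{conv}(e_t)$.

**Theorem 1.** *Fix $L>6$. For all distributions $G_1,\dots,G_T$ and capacities $C$, Algorithm 1 is a feasible single-sample policy with*
$$V^\pi\ge\Big(1-\frac{\Delta}{C_{\min}}\Big)V^{\rm on}_L-\Delta,\qquad \Delta=O(m^5\ell^2).$$
*In particular, $\operatorname{Regret}(\pi)\le L\mathcal R_L+\Delta(1+T/C_{\min})$.*

**Performance Analysis.** Let $Y_g^\pm$ be the outcomes of the four simulated runs, and define
$$Y^*=\sum_{g=1}^2\Big[(1-\lambda)\bar Y_g+\frac\lambda2\big(Y_g^++Y_g^-\big)\Big].$$
The consumption of $Y^*$ never exceeds $C$. By Lemma 3(i), $\mathbb EY_g^\pm=\mathbb E\bar Y_g$. By Lemma 1, the expected reward of $Y^*$ is therefore at least $V_L^{\rm on}$. It remains to show that the real decisions reproduce $Y^*$.

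**Proposition 1.** *With high probability, $|\sum_tx_t-Y^*|=O(d^4\ell^2)$.*

Appendix C proves the proposition and the theorem.

## 5. Necessity of Thinning

**Theorem 2.** *For every $L\in[1,2)$ there is $c>0$ with the following property. For all large $T$ divisible by 4, every single-sample policy has $V^\pi\le V_L^{\rm on}-c\sqrt T$ on some instance with one resource and capacity $T/4$.*

We prove this with a newsvendor example.

**Example 1.** Let $n=T/2$ and $C=n/2$. All queries have unit size. Each of the first $n$ periods offers reward $1/2$. Each of the last $n$ periods offers reward 1 with probability $q$ and is otherwise empty. Choose $q_0\in(0,1/8)$ with $L<2(1-2q_0)$, and draw $q$ uniformly from $[q_0,2q_0]$.

Let $D$ and $\hat D$ count the high-reward queries in the real and sampled sequences. A policy that keeps $x$ units for the second half earns at most
$$\tfrac12(C-x)+\min(x,D)=\tfrac12\big(C+D-|x-D|\big).$$
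The first half is deterministic, so $x$ depends only on the sample and the policy's own randomness.

Given the sample, $q$ has density proportional to $q^{\hat D}(1-q)^{n-\hat D}$ on $[q_0,2q_0]$. By the normal approximations to the beta and binomial laws, the conditional law of $(D-\hat D)/\sqrt n$ converges in probability to $\mathcal N(0,2q(1-q))$. Fatou's lemma gives, uniformly over policies,
$$\mathbb E_qV^\pi\le\tfrac12\,\mathbb E_q\Big[C+nq-\sqrt{2/\pi}\,\sqrt{2nq(1-q)}\Big]+o(\sqrt n).$$

In the thinned market, let an informed policy accept $\lfloor(C-nq)/L\rfloor$ low-reward queries and then every high-reward query that fits. Enough low-reward queries arrive except with probability $e^{-\Omega(n)}$. High-reward demand is binomial with mean $nq/L$ and variance at most $nq/L$. The same identity and the central limit theorem give, uniformly in $q$,
$$V_L^{\rm on}\ge\tfrac12\Big[C+nq-\sqrt{2/\pi}\,\sqrt{Lnq}\Big]-o(\sqrt n).$$
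Since $2(1-q)\ge2(1-2q_0)>L$, the average difference is $\Omega(\sqrt n)$. Some value of $q$ attains at least the average. ∎

## 6. Explicit Regret Rates under Arbitrary Non-Stationarity

Theorem 1 reduces single-sample regret bounds to bounds for informed policies. We illustrate this for accept/reject queries.

Given $a_t=a$, write $r_t=R_{t,a}(U_t)$, where $U_t$ is uniform on $(0,1]$ and $R_{t,a}$ is the nonincreasing upper quantile function. Set $R_{t,a}(q)=0$ for $q>1$. The fluid relaxation has an optimal solution that accepts when $U_t\le q_t^*(a_t)$.

**Assumption 1.** *There are $\nu\in[0,1]$ and $\Lambda\ge1$ such that, whenever $q^*=q_t^*(a)>0$,*
$$|R_{t,a}(q)-R_{t,a}(q^*)|\le\Lambda|q-q^*|^\nu\qquad\text{for all }q\in[q^*/2,\,3q^*/2].$$

Every accept/reject instance satisfies this with $\nu=0$. It holds with $\nu=1$ in each of the following cases.

- Each conditional reward law is supported on an interval starting at 0 and has density at least $1/\Lambda$ there. This includes the model of Xu et al. (2026).
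- The instance belongs to the model of Feng et al. (2026), and all fluid acceptance probabilities are bounded away from 1. No minimum arrival probability is needed.

**Theorem 3.** *Under Assumption 1, for fixed $m$ and $\Lambda$ and for $C_{\min}=\Omega(T)$, Algorithm 1 satisfies*
$$\operatorname{Regret}(\pi)=O\Big(T^{(1-\nu)/2}(\log T)^{(1+\nu)/2}+\log^2T\Big).$$

The algorithm does not know $\nu$ or $\Lambda$. The exponent of $T$ is the one obtained for known stationary distributions by Besbes et al. (2024) and Chen and Wang (2025), whose parameter $\beta$ corresponds to $\nu=1/(1+\beta)$. The proof is in Appendix D.

## 7. Conclusion and Future Directions

Having one sample per period in place of the distributions costs at most a constant factor in market size, together with a polylogarithmic error when $m$ is fixed and capacities grow linearly. The smallest admissible factor lies between 2 and 6, and we have not determined it. It also remains open whether the error can be made polylogarithmic in $m$, and whether a similar comparison holds for type-only samples when the reward laws must be learned online.

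## Appendix A. Probabilistic Tools

**Fact 1 (multiplicative concentration).** *Let $X_t\in[0,M]$ be adapted, with conditional means $\mu_t$ given the past. For $\delta\in(0,1/2]$ and $u>0$, with probability at least $1-2e^{-u}$,*
$$\Big|\sum_tX_t-\sum_t\mu_t\Big|\le\delta\sum_t\mu_t+\frac{Mu}\delta .$$

This follows from Markov's inequality and the bound $e^{\pm\delta x}\le1\pm\delta x+\delta^2x$ on $[0,1]$. We use it to compare two sequences with $\sum\mu_t\le\sum\mu_t'$. With probability at least $1-4e^{-u}$,
$$\sum_tX_t\le\frac{1+\delta}{1-\delta}\sum_tX'_t+\frac{4Mu}\delta. \tag{2}$$
The two sequences may depend on each other arbitrarily.

**Fact 2 (Zaitsev 1987, Theorem 1.1, with the Strassen–Dudley theorem).** *There is an absolute constant $c$ with the following property. Let $X$ be a sum of independent centered random vectors in $\mathbb R^d$, each of norm at most $M$. For every $s>0$, there is a coupling of $X$ with a centered Gaussian $Z$ of the same covariance such that*
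$$\mathbb P(|X-Z|>s)\le c\,d^{5/2}\exp\big(-s/(c\,d^{5/2}M)\big).$$

We always have $M=O(1)$. We choose $s=O(d^{5/2}\ell)$ so that the right side is at most $T^{-2}$, and we let the coupling depend only on the law of $X$.

**Fact 3 (Alweiss et al. 2021, Theorem 1.1).** *There is a randomized online algorithm that, for any fixed sequence of $T$ vectors in the unit ball of $\mathbb R^d$, assigns signs so that, with probability at least $1-\delta$, all signed partial sums have $\ell_\infty$ norm $O(\log(dT/\delta))$.*

## Appendix B. Missing Proofs in Section 3

**Proof of Lemma 1.** Given the sample and the partition, $\bar Y_g=\sum_{t\in A_g}\mathbb E[o_t\mid\xi_t=1]$. This proves the first claim.

Averaged over the sample and the partition, the queries appearing in simulated market $g$ have exactly the law of the $L$-thinned market, because $p/2=1/L$. The capacities also agree. Any informed policy for the thinned market can therefore be run in simulated market $g$, with the same overall expected reward. For every realization of the sample and the partition, $\sigma_g$ does at least as well. Outcomes are scaled by $1/p=L/2$, which gives the second claim. ∎

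**Proof of Lemma 2.** The function $F_t(w)=\max_{x\in\operatorname{conv}(e_t)}(w\cdot x-|x|^2/2)$ is convex, has gradient $\phi_w(e_t)$, and vanishes at 0. Put
$$F(w)=\sum_tF_t(w)-w\cdot y+\frac{|w|^2}{2T}.$$
Writing $y$ as a sum of points of the sets $\operatorname{conv}(e_t)$ shows that $F(w)\ge-T/2+|w|^2/(2T)$. Since $F(0)=0$, the minimizer has $|w|\le T$. Its first-order condition gives $|\sum_t\phi_w(e_t)-y|=|w|/T\le1$. Projections are 1-Lipschitz, so moving $w$ to the net adds at most 1. ∎

**Proof of Lemma 3, epoch count and part (i).** We have $v\hat y_t\hat y_t^\top\preceq vI\preceq\frac\kappa2S_k$, so every epoch is nonempty. If $k<K$, maximality of $E_k$ implies $v\Sigma_k\not\preceq\frac\kappa2S_k$. Hence
$$\det S_{k+1}\le\Big(1-\frac{\kappa}{2v}\Big)\det S_k .$$
Since $\det S_1\le(1+T)^d\det S_{K+1}$, we obtain $K=O(d\ell)$.

For (i), condition on the partition, the samples in $A_g$, and the *unordered* pairs $\{e_t,\hat e_t\}$ for $t\notin A_g$. This fixes $w_g$, the epochs, and all matrices in Subroutine 1. The vectors $z_t$, $t\notin A_g$, are now fixed up to independent uniform signs. Thus the $N_k$ are independent and have the laws used in step 3. For either sign, the vectors $\tilde N_k\pm U_k$ are therefore independent, with laws $\mathcal N(0,\bar\Omega_k)$.

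Fix a sign and omit it. We show by induction that $Z_k\sim\mathcal N(0,B_k)$, independently of the coins of earlier epochs. This holds for $k=1$.

Step 1 is valid because $v\Sigma_k\preceq\kappa S_k\preceq B_k$. By construction, $H_k$, $Z_k-H_k$ and the earlier coins are mutually independent. Step 2 uses only $H_k$ and fresh randomness. So the new coins are independent Bernoulli($p$), jointly independent of $Z_k-H_k$ and the earlier coins.

The refill $\tilde N_k\pm U_k$ is independent of all these variables, because it uses only the signs in epoch $k$ and fresh randomness. Hence $Z_{k+1}$ is a centered Gaussian, independent of all coins drawn so far. Its covariance is
$$B_k-v\Sigma_k+\bar\Omega_k=B_k-\kappa\Sigma_k+\rho I=B_{k+1}.$$
This completes the induction. ∎

Part (i) holds for every value of $\rho\ge0$. We now fix that value. Write
$$s_{w,\theta}(e)=\max_{o\in e}\theta\cdot\big(o-\phi_w(e)\big),$$
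which lies in $[0,1]$ for unit vectors $\theta$.

**Lemma 7.** *There is $\rho=O(d\ell)$ such that, with high probability, the following hold for both $g$, both signs, all intervals $E$, all $w\in W$ and all unit vectors $\theta$:*
$$\sum_{t\in E\setminus A_g}\big(\theta\cdot(\phi_w(e_t)-\phi_w(\hat e_t))\big)^2\le2(1+\varepsilon)\sum_{t\in E\cap A_g}\big(\theta\cdot\phi_w(\hat e_t)\big)^2+\rho, \tag{3}$$
$$\sum_{t\in E\setminus A_g}s_{w,\theta}(\hat e_t)\le(1+\varepsilon)\sum_{t\in E\cap A_g}s_{w,\theta}(\hat e_t)+\rho, \tag{4}$$
$$\sum_{t\in E\cap A_g}\frac{\xi^\pm_t}{p}\,s_{w,\theta}(\hat e_t)\le(1+\varepsilon)\sum_{t\in E\setminus A_g}s_{w,\theta}(\hat e_t)+\rho. \tag{5}$$

*Proof.* Fix the parameters. Write each sum over all $t\in E$, with an indicator of membership in the relevant half. Each sum then has independent, nonnegative terms bounded by $O(1)$. For the left side of (5), this uses Lemma 3(i).

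In (4) and (5), term $t$ of every sum has mean $\frac12\mathbb Es_{w,\theta}(e_t)$. In (3), term $t$ on the left has mean $\operatorname{Var}(\theta\cdot\phi_w(e_t))$. On the right, including the factor 2, it has mean $\mathbb E(\theta\cdot\phi_w(e_t))^2$, which is at least as large.

Apply (2) with $\delta=\varepsilon/3$ and $u=O(d\ell)$. Take a union bound over the parameters, with $\theta$ in a $(1/T)$-net of the sphere. All terms are $O(1)$-Lipschitz in $\theta$, so passing to all unit vectors adds $O(1)$. ∎

**Proof of Lemma 3(ii).** By (3), with high probability $\Omega_k\preceq\bar\Omega_k$ for every $k$. Summing step 4 over the epochs gives
$$\sum_kH_k^\pm=\pm\Big(Z+\sum_kU_k\Big)+\sum_k\tilde N_k-Z^\pm_{K+1}.$$
The first term cancels when we average over the two signs.

The Gaussians $Z_{K+1}^\pm$ have covariance $(2v+K\rho)I$, so they have norm $O((d\ell)^{3/2})$ with high probability. Also with high probability, each of the at most $3K\le3T$ couplings has error $O(d^{5/2}\ell)$. Replace each $H_k^\pm$ by its coin sum and each $\tilde N_k$ by $N_k$. The total error is
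$$O\big(Kd^{5/2}\ell+(d\ell)^{3/2}\big)=O(d^4\ell^2).\qquad∎$$

**Proof of Lemma 4.** Let $\gamma=c_1d\Gamma$ for a large constant $c_1$. Round the entries of $\sum_t\hat f_t\hat f_t^\top$ to multiples of $1/d$, which changes the matrix by at most 1 in operator norm. Add $(\gamma+1)I$, and call the result $M_1$. It takes at most $(2dT+1)^{d^2}\le e^\Gamma$ values.

Starting from $\eta_1=0$, define
$$\omega_t=1+\eta_t\cdot f_t,\qquad \zeta_t=(1+\eta_t\cdot\hat f_t)\hat f_t-\omega_tf_t,$$
$$\eta_{t+1}=\eta_t+M_t^{-1}\zeta_t,\qquad M_{t+1}=M_t-\hat f_t\hat f_t^\top .$$
Run this recursion while $|\eta_t|\le\varepsilon$ and $M_t\succeq\gamma I$. If either condition fails, stop and use weight 1 thereafter.

*Step 1: a fixed initial matrix.* Fix any possible value of $M_1$, and run the recursion from it regardless of the data. Then $M_t$ and $\eta_t$ depend only on the pairs before $t$. All sums below are over executed steps. After each such step, $M_{t+1}\succeq(\gamma/2)I$.

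The rank-one update formulas give
$$|M_t^{-1}\hat f_t|^2\le\operatorname{tr}M_{t+1}^{-1}-\operatorname{tr}M_t^{-1},\qquad \hat f_t^\top M_t^{-1}\hat f_t\le\log\frac{\det M_t}{\det M_{t+1}} .$$
Therefore $\sum|M_t^{-1}\hat f_t|^2\le2d/\gamma$ and $\sum\hat f_t^\top M_t^{-1}\hat f_t\le d\ell$.

Given the past, $f_t$ and $\hat f_t$ have the same law. The terms of the two sums are bounded by $\gamma^{-2}$ and $\gamma^{-1}$. Applying (2) with $\delta=1/2$ and $u=3\Gamma$, we obtain
$$\sum|M_t^{-1}f_t|^2=O(d/\gamma),\qquad \sum f_t^\top M_t^{-1}f_t=O(d\ell),$$
except with probability $O(e^{-3\Gamma})$. On this event,
$$\sum|\eta_{t+1}-\eta_t|^2\le Q:=c_0d/\gamma,$$
where the constant $c_0$ does not depend on $c_1$.

Exchanging $f_t$ and $\hat f_t$ negates $\zeta_t$, so the increments of $\eta_t$ are conditionally symmetric. Since $\cosh x\le e^{x^2/2}$, for every unit vector $\theta$ and every $s>0$ the process
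$$\exp\Big(s\,\theta\cdot\eta_t-\frac{s^2}2\sum_{j<t}|\eta_{j+1}-\eta_j|^2\Big)$$
is a supermartingale. Take $s=\varepsilon/(2Q)$, and apply the maximal inequality over a $\frac12$-net of the sphere. The probability that $\sum|\eta_{t+1}-\eta_t|^2\le Q$ and some $|\eta_t|$ exceeds $\varepsilon$ is at most $5^d\exp(-\varepsilon^2/(8Q))$. For large $c_1$, this is at most $e^{-3\Gamma}$.

*Step 2: the actual initial matrix.* By a union bound, these conclusions hold for all values of $M_1$ with probability $1-O(e^{-\Gamma})$. For the actual value, $M_t\succeq\gamma I$ for all $t$, and $M_{n+1}\preceq(\gamma+2)I$. So the recursion never stops, and $|\eta_{n+1}|\le\varepsilon$.

Direct expansion gives
$$M_{t+1}\eta_{t+1}=M_t\eta_t+\hat f_t-\omega_tf_t-\hat f_t\,(\hat f_t^\top M_t^{-1}\zeta_t).$$
By the Cauchy–Schwarz inequality,
$$|\hat f_t^\top M_t^{-1}\zeta_t|\le3\hat f_t^\top M_t^{-1}\hat f_t+f_t^\top M_t^{-1}f_t .$$
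Summing over $t$ yields
$$\Big|\sum_t(\hat f_t-\omega_tf_t)\Big|\le(\gamma+2)\varepsilon+O(d\ell)=O(d\Gamma).\qquad∎$$

**Proof of Lemma 5.** Condition on the partition. For each fixed $J$ and each fixed triple $(w_1,w_2,w)\in W^3$, the vectors $f_t,\hat f_t$ satisfy the hypotheses of Lemma 4. There are $e^{O(d\ell)}$ such choices. With high probability, the error in Lemma 4 is therefore $O(d^3\ell)$ for all of them at once, including those chosen from the data.

The convex set $\alpha\sum_{t\in J}(\operatorname{conv}(\hat e_t)-x_t^0(\hat e_t))$ has support function $\alpha h_J$. The hypothesis thus says that $u$ is within distance $\beta$ of this set. By Lemma 2, the chosen $w$ satisfies $|\alpha\sum_{t\in J}\hat f_t-u|\le\beta+2$. Adding the two errors proves the lemma. ∎

**Proof of Lemma 6.** Let $b_0=O(\sqrt d\,\ell^2)$ be the rounding error obtained below, and put $\tau=(b+b_0)/C_{\min}$. If $\tau\ge1$, the claim is trivial. Otherwise run the given procedure in the background, unaffected by the rounding.

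By Carathéodory's theorem, $(1-\tau)x_t$ is a convex combination of at most $d+1$ options. Round the weights down to multiples of $2^{-h}$, and give the remaining weight to the zero option. With $h=O(\ell)$, this produces a list of $2^h$ options whose mean is within $1/T$ of $(1-\tau)x_t$ in each coordinate.

Now halve the list $h$ times. At each level, the means of its two halves differ from its current mean by $\pm y$, for some $y$ with $|y|\le\sqrt d$. Choose the half by giving $y/\sqrt d$ to a copy of the algorithm in Fact 3, with one independent copy per level. The inputs to a level do not depend on that level's random choices. Taking $\delta=1/(hT)$, with high probability the selected options sum to within $b_0$ of $(1-\tau)\sum_tx_t$ in each coordinate.

Select the resulting option if it fits, and the zero option otherwise. With high probability, the total consumption of resource $i$ is at most
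$$(1-\tau)(C_i+b)+b_0\le C_i,$$
so every option fits. The failure event costs $O(1)$ in expected reward. The policy therefore earns at least $(1-\tau)V-b_0-O(1)$. ∎

## Appendix C. Missing Proofs in Section 4

**Proof of Proposition 1.** We work on the events of Lemmas 3(ii), 5 and 7. We first check that every target is within reach.

For $u_0$, fix a unit vector $\theta$, and put
$$h=h_{[T]}(\theta)=\sum_g\sum_{t\notin A_g}s_{w_g,\theta}(\hat e_t),\qquad h'=\sum_g\sum_{t\in A_g}s_{w_g,\theta}(\hat e_t).$$
Each term $\max_{o\in\hat e_t}\theta\cdot o$ occurs once in each sum, so $\theta\cdot u_0=h-h'$. By (4), $h\le(1+\varepsilon)h'+2\rho$. Hence
$$\theta\cdot u_0\le\varepsilon h_{[T]}(\theta)+2\rho .$$

For $u_{g,k}$, note that $\theta\cdot(o_t^\pm-\hat y_t)\le s_{w_g,\theta}(\hat e_t)$ for $t\in A_g$. The base rule outside $A_g$ is $\phi_{w_g}$, so (5) gives
$$\theta\cdot u_{g,k}\le\lambda(1+\varepsilon)\,h_{E_k\setminus A_g}(\theta)+\rho .$$

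By Lemma 5, each of the $O(d\ell)$ calls to Steer reaches its target within $O(d^3\ell)$. Write $\approx$ for equality up to a vector of norm $O(d^4\ell^2)$. Then
$$\sum_tx_t\approx\sum_tx_t^0(e_t)+u_0+\sum_{g,k}u_{g,k}=\sum_g\Big[\sum_{t\in A_g}\hat y_t+\sum_{t\notin A_g}z_t+\sum_ku_{g,k}\Big].$$
By Lemma 3(ii) and the definition of $u_{g,k}$,
$$\sum_{t\notin A_g}z_t+\sum_ku_{g,k}\approx\frac\lambda2\sum_\pm\sum_{t\in A_g}\Big(\frac{\xi_t^\pm}{p}\,o_t^\pm-\hat y_t\Big)=\frac\lambda2\big(Y_g^++Y_g^-\big)-\lambda\sum_{t\in A_g}\hat y_t .$$
Substituting this and using (1) gives $\sum_tx_t\approx Y^*$. ∎

**Proof of Theorem 1.** The algorithm is online: the coins and the target for an epoch use only the sample, earlier real queries and internal randomness.

Return to the original units. By Proposition 1, with high probability $\sum_tx_t$ is within $b=O(d^{9/2}\ell^2)$ of $Y^*$ in every coordinate. Its consumption then exceeds no capacity by more than $b$.

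The reward of $Y^*$ is always $O(T)$, and its mean is at least $V_L^{\rm on}$. The expected reward of $\sum_tx_t$ is therefore at least $V^{\rm on}_L-b-O(1)$. Lemma 6 gives the first claim. The second follows from $V^{\rm fl}-V_L^{\rm on}=L\mathcal R_L$ and $V_L^{\rm on}\le T$. ∎

## Appendix D. Missing Proof in Section 6

**Proof of Theorem 3.** By Theorem 1, it suffices to bound $\mathcal R_L$. We work in the thinned market. It has the same optimal fluid quantiles, and we set $a_t=0$ and $q_t^*=0$ when the query is absent. Write $q_t^*=q_t^*(a_t)$, and put
$$\Sigma_t=\mathbb E[q_t^*a_ta_t^\top],\qquad S_t=\gamma I+\sum_{s\ge t}\Sigma_s,\qquad \gamma=c\,m^2\ell,$$
where $c$ is a large constant.

*The informed procedure.* Start from $\eta_1=0$. In period $t$, put $q_t=q_t^*(1-\eta_t\cdot a_t)$, and accept if $U_t\le q_t$. An informed policy can generate $U_t$ from the observed query, randomizing at atoms. Record the charge
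$$c_t=a_t\big(\mathbf 1\{U_t\le q_t\}+(q_t-1)^+\big),$$
which is at least the actual consumption. Then update
$$\zeta_t=c_t-\mathbb E[c_t\mid\text{past}],\qquad \eta_{t+1}=\eta_t+S_{t+1}^{-1}\zeta_t .$$
If $\|\eta_t\|_1>1/2$, freeze $\eta_t$ and reject all remaining queries.

*Stability.* Before freezing, $q_t\in[q_t^*/2,3q_t^*/2]$. Hence
$$\mathbb E[c_t\mid\text{past}]=\mathbb E[q_t^*a_t]-\Sigma_t\eta_t,\qquad \mathbb E[\zeta_t\zeta_t^\top\mid\text{past}]\preceq3\Sigma_t .$$
Since $\Sigma_t\preceq mI\preceq S_{t+1}$, we have
$$S_{t+1}^{-1}\Sigma_tS_{t+1}^{-1}\preceq2\big(S_{t+1}^{-1}-S_t^{-1}\big).$$
Thus $\eta_t$ is a centered martingale whose predictable quadratic variation is at most $6S_t^{-1}\preceq6I/\gamma$. Its increments have norm at most $2\sqrt m/\gamma$, so $\|\eta_t\|_1\le1$ always. Freedman's inequality, applied to each coordinate at level $1/(2m)$, shows that with high probability $\|\eta_t\|_1\le1/2$ for all $t\le T+1$.

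*Consumption.* On that event, $S_{t+1}\eta_{t+1}=S_t\eta_t-\Sigma_t\eta_t+\zeta_t$ for every $t$. Summing gives
$$\sum_tc_t=\sum_t\mathbb E[q_t^*a_t]+\gamma\eta_{T+1}.$$
So no capacity is exceeded by more than $\gamma/2$.

*Reward.* Before freezing, Assumption 1 bounds the expected reward in period $t$, given $a_t$ and the past:
$$\int_0^{q_t}R_{t,a_t}\ \ge\ \int_0^{q_t^*}R_{t,a_t}\ -\ q_t^*R_{t,a_t}(q_t^*)\,\eta_t\cdot a_t\ -\ \Lambda\,|q_t^*\,\eta_t\cdot a_t|^{1+\nu}.$$
All terms vanish when $q_t^*=0$. The first terms sum in expectation to the fluid value. The second terms have mean zero, because $\eta_t$ is centered and independent of $a_t$. Frozen periods cost $O(1)$ in total expectation.

For the third terms,
$$\sum_t\mathbb E(q_t^*\,\eta_t\cdot a_t)^2\le6\sum_t\operatorname{tr}(\Sigma_tS_t^{-1})\le6\log\frac{\det S_1}{\det S_{T+1}}\le6m\ell .$$
By Hölder's inequality, they cost at most $\Lambda T^{(1-\nu)/2}(6m\ell)^{(1+\nu)/2}$.

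Finally, Lemma 6 makes the procedure feasible. For fixed $m$ and $C_{\min}=\Omega(T)$, this costs a further $O(\log^2T)$. Hence
$$\mathcal R_L=O\Big(T^{(1-\nu)/2}(\log T)^{(1+\nu)/2}+\log^2T\Big),$$
and Theorem 1 completes the proof. ∎
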